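# HOW FAR KNOT PLACEMENT CAN IMPROVE A REGRESSION SPLINE AT A POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy at one interior point of a least squares spline of fixed order $m\ge2$, for a regular uniform design and arbitrary knots that do not depend on the responses. Under the knot condition of Zhou, Shen and Wolfe, the maximal mean squared error over a class of analytic functions is at least of order $n^{-(2m+2)/(2m+3)}$. We construct knots, tailored to the point, that reduce it to $n^{-1}$ times a power of $\log n$, and we bound that power from below over all knots. For linear splines the best risk is $n^{-1}(\log n)^{\beta+o(1)}$, where $\beta=\pi/\{2\arctan[\pi/\log(2+\sqrt3)]\}\approx1.338$. For $m\ge3$ the two bounds leave a gap. For cubic splines they place the exponent between $1.14285$ and $1.14288$.

## 1. Introduction

Suppose that we observe
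$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are uncorrelated with mean $0$ and variance $\sigma^2>0$. The design points lie in $[0,1]$ and are deterministic. Throughout, their empirical distribution function is assumed to satisfy
$$\sup_{0\le x\le 1}|Q_n(x)-x|=O(1/n),\tag{1}$$
as it does for $x_i=i/n$. We wish to estimate $f(\xi)$ at a fixed $\xi\in(0,1)$.

Fix $m\ge2$. For knots $\underline t=\{0=t_0<\dots<t_{k_0+1}=1\}$, let $S(m,\underline t)$ be the space of $C^{m-2}$ piecewise polynomials of degree less than $m$. The regression spline $\hat f$ minimizes $\sum_i(y_i-s(x_i))^2$ over this space. Its risk on a class $\mathcal F$ is
$$R_n(\underline t,\mathcal F)=\sup_{f\in\mathcal F}E\big(\hat f(\xi)-f(\xi)\big)^2,$$
which we take to be infinite if least squares does not determine $\hat f(\xi)$. The knots may depend on $n$, $\xi$, $\mathcal F$ and the design, but not on the $y_i$.

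Zhou, Shen and Wolfe (1998) considered spacings $h_i=t_i-t_{i-1}$ with
$$\max_i|h_{i+1}-h_i|=o(1/k_0),\qquad \max_i h_i/\min_i h_i=O(1),\qquad k_0\to\infty.\tag{2}$$
They showed that the leading bias is $h_i^m$ times a multiple of a Bernoulli polynomial, evaluated at the position of $\xi$ within its knot interval. This polynomial has zeros, so moving the knots can remove the leading bias. We ask how many further terms can be removed, and at what cost in variance.

Huang (2003) and Belloni, Chernozhukov, Chetverikov and Kato (2015) weakened the conditions of the local theory. They bound the bias by the uniform approximation error, which saturates at order $k_0^{-m}$. Cattaneo, Farrell and Feng (2020) found the leading bias for quasi-uniform partitions and corrected it with a basis of higher order. For Galerkin splines, an extra order at special points is described by Wahlbin (1995) and Yang and Zhang (2026), and postprocessing can roughly double the order [Bramble and Schatz (1977)]. In all these results the attainable order is limited by the degree of the basis.

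The closest idea that we know is that of the optimal grids of Druskin and Knizhnerman (1999) and Druskin and Moskow (2002). These make a three-point difference scheme converge exponentially for the Neumann-to-Dirichlet map at a boundary point. Their construction rests on rational approximation of an impedance function and does not treat least squares projections.

We show that at a prescribed point regression splines do not saturate. With $2k$ suitable knots, the $L_2$ projection is exact at that point for every polynomial of degree less than $m+2k$. The variance grows only as a power of $k$, and this gives a nearly parametric rate for analytic functions. We then prove lower bounds that hold for all knots. They determine the exponent of $\log n$ exactly for $m=2$, and to within $3\times10^{-4}$ for $m=3$ and $m=4$.

Section 2 presents the knots. Section 3 gives the upper and lower bounds on the risk, and Section 4 treats confidence intervals. The proofs are in Section 5.

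## 2. Knots that cancel the bias

Let $\varphi(x)=e^x/(1+e^x)^2$, let $a_m$ be the smallest positive zero of $\varphi^{(2m-2)}$, and put
$$\beta_m=\frac{\pi}{2\arctan(\pi/a_m)}.$$
The number $-e^{-a_m}$ is the Euler–Frobenius root that governs the decay of the projection kernel for equally spaced knots.

| $m$ | $e^{-a_m}$ | $2m/(2m-1)$ | $\beta_m$ |
|---|---|---|---|
| 2 | $2-\sqrt3$ | 1.33333 | 1.33816 |
| 3 | 0.430575 | 1.20000 | 1.20023 |
| 4 | 0.535280 | 1.142857 | 1.142873 |

**THEOREM 2.1 (Gauss-type knots).** *For every $p>\beta_m$ there is a $c>0$ with the following property. For each $k\ge1$ there exist $0<u_1<\dots<u_k<1$ with $u_j\ge c(j/k)^p$ such that the $L_2[-1,1]$ projection $P$ onto the splines of order $m$ with interior knots $\pm u_1,\dots,\pm u_k$ satisfies*
$$Pf(0)=f(0)\quad\text{for every polynomial } f \text{ of degree less than } m+2k.$$

For example, if $m=2$ and $k=1$, then $u_1\approx0.2531$ is the real root of $3u^3+3u^2+3u=1$. The best fitting broken line with knots $\pm u_1$ agrees at $0$ with every cubic that it is fitted to.

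**REMARK 1.** No choice of $2k$ knots is exact for degree $m+2k+1$. Indeed, write $Pf(0)=\int Kf$. The spline $K$ has at most $m+2k-1$ sign changes $z_i$, and exactness fails for $f(x)=x^2\prod_i(x-z_i)$.

## 3. Rates of convergence

Fix $\varrho>0$. Let $\mathcal A$ be the class of real functions on $[0,1]$ that extend analytically, with $|f|\le1$, to $\{z:\operatorname{dist}(z,[0,1])<\varrho\}$. Let $\mathcal H^r$ be the unit ball of the Hölder space of smoothness $r$. We first record the limit imposed by (2).

**PROPOSITION 3.1 (Locally uniform knots).** *Under (1) and (2),*
$$\liminf_{n\to\infty} n^{(2m+2)/(2m+3)}R_n(\underline t,\mathcal A)>0.$$

**THEOREM 3.2 (Upper bounds).** *Assume (1).*

(a) *For every $p>\beta_m$ there are knots with $R_n(\underline t,\mathcal A)=O(n^{-1}(\log n)^p)$.*

(b) *For every $r>m$ there are knots, bounded in number, with $R_n(\underline t,\mathcal H^r)=O(n^{-2r/(2r+1)})$.*

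**THEOREM 3.3 (Lower bound for all knots).** *Assume (1). Suppose that either* (a) *$b<2m/(2m-1)$, or* (b) *$m=2$ and $b<\beta_2$. Then, for all large $n$,*
$$\inf_{\underline t}R_n(\underline t,\mathcal A)\ge n^{-1}(\log n)^b.$$
*The infimum is over any number of knots, with any spacings.*

For linear splines the two theorems give
$$\inf_{\underline t}R_n(\underline t,\mathcal A)=n^{-1}(\log n)^{\beta_2+o(1)},$$
whereas knots satisfying (2) cannot do better than $n^{-6/7}$.

**REMARK 2.** The rate in Theorem 3.2(b) is the minimax rate. Hence a broken line fit can be rate optimal at a point for arbitrarily high finite smoothness. On $\mathcal A$, a least squares polynomial of degree proportional to $\log n$ attains the usual analytic rate $n^{-1}\log n$ [cf. Golubev, Levit and Tsybakov (1996)]. By Theorem 3.3, no choice of nonrandom knots lets a spline of fixed order match it.

**REMARK 3.** The knots of Theorem 3.2 violate (2), and the gain is claimed only at $\xi$. We expect $\beta_m$ to be the exact exponent for every $m$, but we prove this only for $m=2$.

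## 4. Confidence intervals

For the knots just described, the usual interval needs no bias correction.

**THEOREM 4.1 (Confidence interval).** *Assume (1), and let the errors be i.i.d. with a fixed law and known variance. With the knots constructed for Theorem 3.2(a), the interval*
$$\hat f(\xi)\pm z_{\alpha/2}\sqrt{\operatorname{Var}\hat f(\xi)}$$
*has length $O(n^{-1/2}(\log n)^{p/2})$, and its coverage tends to $1-\alpha$ uniformly over $\mathcal A$.*

## 5. Proofs of theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $k$ or the knots. A *cell* is an interval between adjacent knots.

Consider a spline space on an interval $I$. Let $P$ be the $L_2(I)$ projection onto it, let $N_i$ be its B-splines, and let $d_i$ be the length of the support of $N_i$. We use two known facts, whose constants depend only on $m$.

First, the inverse $(\alpha_{ij})$ of the matrix $(\int N_iN_j)$ satisfies
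$$|\alpha_{ij}|\le C\theta_0^{|i-j|}/\max(d_i,d_j)\quad\text{for some }\theta_0<1\tag{3}$$
[Shadrin (2001); Passenbrunner and Shadrin (2014), Lemma 4.1]. In particular, $P$ is bounded in the supremum norm.

Second, if $s=\sum c_iN_i$, then $|c_i|\le C\max_J|s|$, where $J$ is a longest cell in the support of $N_i$. This follows from the de Boor–Fix formula [de Boor (1978)] and Markov's inequality.

### 5.1. The discrete design

Let $\xi\in I\subset[0,1]$, and fit the data in $I$. Write $\langle g,s\rangle_n=\int_I gs\,dQ_n$ and $V=\sup_s s(\xi)^2/\|s\|_n^2$, where $s$ ranges over the splines. Note that $V\ge1$. If $V<\infty$, there is a spline $K_n$ with
$$\hat f(\xi)=n^{-1}\sum_{x_i\in I} K_n(x_i)y_i,\qquad \|K_n\|_n^2=V,\qquad \operatorname{Var}\hat f(\xi)=\sigma^2V/n.$$

**LEMMA 5.1.** *For large $n$ and all knots,*
$$|E\hat f(\xi)-Pf(\xi)|\le C\sqrt V\,n^{-1/3}\|f'\|_\infty.$$
*If all $d_i\ge n^{-1/4}$, then $n^{-1/3}$ may be replaced by $n^{-3/4}$.*

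**PROOF.** Let $\|f'\|_\infty\le1$ and $g=f-Pf$. Since $P$ preserves constants, (3) gives $|g|\le C\sum_l\theta_0^{|l-j|}h_l$ on cell $j$. The maxima of $|g|$ over the cells therefore have sum at most $C$. As $Pf$ is a polynomial on each cell, the total variation of $g$ is also at most $C$.

By (1) and integration by parts, for continuous $\psi$,
$$\Big|\int_I\psi\,dQ_n-\int_I\psi\,dx\Big|\le Cn^{-1}(\sup|\psi|+\operatorname{var}\psi).\tag{4}$$
Let $\eta\ge n^{-2/3}$. For $s=\sum c_iN_i$, put $\tilde s=\sum_{d_i\ge\eta}c_iN_i$. The second fact above, together with (4) on the longest cells, gives
$$\sum_{d_i\ge\eta}c_i^2d_i\le C\|s\|_n^2.\tag{5}$$
This sum has at most $m/\eta$ terms. Hence $\|\tilde s\|_n\le C\|s\|_n$ and $\sum_{d_i\ge\eta}|c_i|\le C\|s\|_n/\eta$. Since $\int g\tilde s=0$, (4) yields
$$|\langle g,\tilde s\rangle_n|\le C\|s\|_n/(n\eta).$$

The spline $s-\tilde s$ is supported on cells shorter than $\eta$, each of $Q_n$-measure at most $C\eta$. The integral of $g^2\,dQ_n$ over all these cells is thus at most $C\eta$, and so
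$$|\langle g,s-\tilde s\rangle_n|\le C\sqrt\eta\,\|s\|_n.$$
Now $E\hat f(\xi)-Pf(\xi)=\langle g,K_n\rangle_n$. Take $\eta=n^{-2/3}$ for the first claim. For the second take $\eta=n^{-1/4}$, so that $\tilde s=s$. □

**PROOF OF PROPOSITION 3.1.** Let $h$ be the length of a cell containing $\xi$. Testing with a B-spline gives $V\ge c/(h+n^{-1})$. We may therefore restrict attention to a subsequence on which $h\ge n^{-1/(2m+3)}$.

Rescale by $y=(x-\xi)/h$. By (2), along a further subsequence the knots tend to $\mathbb Z-u$ for some $u\in[0,1]$. By (3), the kernels of $f\mapsto Pf(\xi)$ are bounded by $Ce^{-c|y|}$. We may assume that they converge to a spline $K$. This limit reproduces at $0$ every spline of polynomial growth with knots $\mathbb Z-u$.

Let $\bar B_l$ be the periodic extension of the Bernoulli polynomial $B_l$. Differentiating $m$ times shows that the functions
$$y^m-\bar B_m(y+u),\qquad y^{m+1}-(m+1)y\bar B_m(y+u)+m\bar B_{m+1}(y+u)$$
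are such splines. The Fourier transform of a cardinal B-spline has zeros of order $m\ge2$ at the nonzero multiples of $2\pi$. All the Bernoulli terms are therefore orthogonal to $K$, and
$$\int Ky^m\,dy=-B_m(u),\qquad\int Ky^{m+1}\,dy=mB_{m+1}(u).$$

Consecutive Bernoulli polynomials have no common zero in $[0,1]$. Hence $|Pf(\xi)-f(\xi)|\ge ch^{m+1}$ for some $f\in\mathcal A$ that is a fixed multiple of $(x-\xi)^m$ or $(x-\xi)^{m+1}$. The error in Lemma 5.1 is negligible relative to the standard deviation, so the risk is at least $ch^{2m+2}$. □

### 5.2. Construction of the knots

Write $m=2\mu+q$ with $q\in\{0,1\}$. In this subsection $X=(x_1\le\dots\le x_N)$ is a list of positive *nodes*, with $N\ge m$. Put
$$\omega(z)=\prod_{j}(1-z^2/x_j^2),\qquad R(z)=\frac{T(z)}{z^{m+1}\omega(z)},$$
where $T$ is the Taylor polynomial of $\omega$ at $0$ of degree $2\mu$. Let $\Lambda_Xg$ be the sum of the residues of $gR$ at the positive poles.

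Near $0$ we have $R=z^{-m-1}+O(1)$, and at infinity $R=O(z^{-2N-q-1})$. For $\lambda\equiv m\pmod 2$ the function $z^\lambda R$ is odd, so its residues at $\pm x_j$ agree. The residue theorem gives
$$\Lambda_Xx^\lambda=-\tfrac12\,1_{\{\lambda=m\}},\qquad\lambda=q,q+2,\dots,q+2N-2.\tag{6}$$

Let $e_j$ be the $\mu$th elementary symmetric function of the numbers $x_l^{-2}$, $l\ne j$. Telescoping gives $T(x_j)=(-1)^\mu x_j^{2\mu}e_j$. For simple nodes, the residue $J_j$ of $R$ at $x_j$ thus satisfies
$$\operatorname{sgn}J_j=(-1)^{\mu+j},\qquad |J_j|=\frac{x_j^{-q}e_j}{|x_j\omega'(x_j)|}.\tag{7}$$

Define the Peano kernel $\Psi_X(s)=\Lambda_X(x-s)_+^{2m-1}$ for $s\ge0$. We shall choose the knots to be the zeros of their own Peano kernel. The next lemma is a Budan–Fourier count, in the manner of de Boor and Schoenberg (1976).

**LEMMA 5.2.** *Let the nodes be simple, except that the largest may have multiplicity up to $m$.*

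(a) *Let $\Lambda\ne0$ be a combination of the Hermite data at $X$ that annihilates $x^\lambda$ for all $\lambda<2m$ with $\lambda\equiv m\pmod 2$ and $\lambda\ne m$. Put $\Phi(s)=\Lambda(x-s)_+^{2m-1}$, and let $b$ be the right end of its support. Then $\Phi$ has at most $N-m$ sign changes in $(0,b)$. If it has at least $N-m-1$, then it has at most $N-m$ zeros there, counting multiplicities.*

(b) *$\Psi_X$ has exactly $N-m$ zeros $z_1(X)<\dots<z_{N-m}(X)$ in $(0,x_N)$, and they are simple.*

(c) *If $j\le N-m$ and $(\Psi_X,\Psi_X',\dots,\Psi_X^{(2m-2)})(x_j)$ has at least $m$ sign changes, then $z_j(X)>x_j$.*

**PROOF.** Let $v(s)$ be the number of sign changes in $(\Phi,\dots,\Phi^{(2m-1)})(s)$, with zeros deleted. At $0$, at least $m-1$ entries vanish, so $v(0)\le m$. On a cell $(s,s']$ where $\Phi\not\equiv0$, the Budan–Fourier theorem bounds the number of zeros of the polynomial piece by its decrease in $v$. At a simple node only the last entry jumps, so $v$ increases by at most one.

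Let $(a,a')$ be a maximal interval made of such cells, and let $\nu$ be the number of nodes in $[a,a']$. At $a'$ the last piece has a zero of order at least $2m$ minus the multiplicity of $a'$. If $a=0$, there are therefore at most $\nu-m$ zeros in $(a,a')$. If $a>0$, then $v(a+)=0$, and there are at most $\nu-2m-1$.

If an interval of the second kind occurs, summing these bounds and allowing one sign change between intervals gives at most $N-2m-1$ sign changes. Otherwise $(0,b)$ is the only interval. This proves (a).

By (6), $\Psi_X$ is orthogonal on $(0,\infty)$ to the Chebyshev system $s^{q+2i}$, $0\le i<N-m$. It therefore has at least $N-m$ sign changes, and (b) follows. Finally, the number of zeros in $(0,x_j]$ is at most $m+(j-1)-v(x_j-)$, which gives (c). □

Foucart (2005) proved the analogue of the following lemma for derivatives of B-splines.

**LEMMA 5.3.** (a) *If $X'$ has simple nodes and is obtained from $X$ by adding one node, then $z_j(X')<z_j(X)<z_{j+1}(X')$.*

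(b) *If $X\le Y$ coordinatewise, both as in Lemma 5.2, then $z_j(X)\le z_j(Y)$.*

**PROOF.** (a) Let $k=N-m$. By (7), $\Psi_X$ and $\Psi_{X'}$ are linearly independent. By orthogonality, each nontrivial combination of them has at least $k$ sign changes. Lemma 5.2(a) shows that its support reaches the second largest node $x'_N$ of $X'$, and that it has at most $k+1$ zeros.

The combination is $C^2$, so a multiple zero would raise this count to $k+2$. The Wronskian of $\Psi_X$ and $\Psi_{X'}$ therefore has no zero in $(0,x_N')$. Each kernel is a pure power on its last cell, so all the zeros in question lie in this interval. Hence they interlace.

(b) The kernels depend continuously on the nodes at every point that is not a node, and their zeros are sign changes. It thus suffices to treat simple nodes and to move them one at a time, starting with the largest.

Let $X$ and $Y$ arise from $X'$ by deleting $x'_{i+1}$ and $x'_i$, respectively. A functional on $N$ positive nodes that annihilates $N-1$ given monomials is unique up to a factor. Hence $\Lambda_Y=\gamma_1\Lambda_X+\gamma_2\Lambda_{X'}$. Comparing coefficients at $x'_{i+1}$ and using (7), we find $\gamma_2<0$.

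By (7), every kernel has sign $(-1)^{\mu+m+j}$ just after its $j$th zero. By part (a), $\Psi_Y(z_j(X))=\gamma_2\Psi_{X'}(z_j(X))$ has sign $(-1)^{\mu+m+j-1}$. The only zero of $\Psi_Y$ in $(z_j(X'),z_{j+1}(X'))$ is $z_j(Y)$, so $z_j(X)<z_j(Y)$. □

The exponent $\beta_m$ enters through the following barrier.

**LEMMA 5.4.** *For $p>\beta_m$ outside a finite set, there is an increasing positive sequence $(\tau_j)$, consisting of finitely many numbers below $1$ followed by $1^p,2^p,\dots$, such that*
$$z_j(\tau_1,\dots,\tau_N)>\tau_j\quad\text{for all } j\ge1 \text{ and all } N\ge j+m.\tag{8}$$

**PROOF.** Call $\tau_j$ *good* if (8) holds for that $j$. By Lemma 5.3(a), it suffices to check large $N$. The same lemma shows that good nodes stay good when a new smallest node is inserted. We start from $\tau_j=j^p$.

*Step 1: all but finitely many nodes are good.* Let $R$ correspond to the infinite product, and put $h=pj^{p-1}$. For $z=\tau_j+ihy$, define
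$$\chi_j(y)=\frac{(z-\tau_j)R(z)}{J_j}=\frac{T(z)\tau_j^{m+1}}{T(\tau_j)z^{m+1}}\prod_x(1+iy\gamma_x)^{-1},\qquad \gamma_x=\frac h{\tau_j-x}.$$
Here $x$ runs over the points $\pm\tau_l$ other than $\tau_j$. Express the sum of the residues to the right of $\tau_j$ as an integral along $\operatorname{Re}z=\tau_j$. By dominated convergence, for $0\le l\le2m-2$,
$$\lim_{N\to\infty}\Psi^{(2m-2-l)}(\tau_j)=-\frac{(2m-1)!}{(l+1)!}\,J_jh^{l+1}\,\frac1{2\pi}\int(-iy)^l\chi_j(y)\,dy.\tag{9}$$

Now let $j\to\infty$. The factor before the product in $\chi_j$ is bounded and tends to $1$. For fixed $l\neq0$ we have $\gamma_{\tau_{j+l}}\to-1/l$. Also $|\gamma_{\tau_l}|\le C/|j-l|$ and $|\gamma_{-\tau_l}|\le C/(j+l)$. Moreover,
$$\sum_x\gamma_x=\frac p{2j}+\frac{2p}j\sum_{l\ne j}\frac1{1-(l/j)^{2p}}\longrightarrow 2p\ \mathrm{p.v.}\!\int_0^\infty\frac{du}{1-u^{2p}}=\pi\cot\frac\pi{2p}=:F.$$
It follows that
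$$\chi_j(y)\to e^{-iFy}\prod_{l\ge1}(1+y^2/l^2)^{-1}=e^{-iFy}\frac{\pi y}{\sinh\pi y}.$$

The $2m$ nearest factors give $|\chi_j(y)|\le C(1+|y|)^{-2m}$. Since $\pi y/\sinh\pi y$ is the characteristic function of $\varphi$, the normalized integral in (9) tends to $\varphi^{(l)}(F)$. After excluding finitely many $p$, none of these limits is zero.

The function $\varphi^{(l)}$ is a positive function times a polynomial of degree $l$ in $e^x$. By Rolle's theorem it has exactly $l$ real zeros, and the zeros of successive derivatives interlace. All the derivatives are positive near $-\infty$. The number of sign changes in $(\varphi^{(l)}(F))_{l\le2m-2}$ is therefore the number of zeros of $\varphi^{(2m-2)}$ below $F$.

These zeros are symmetric about $0$, and $p>\beta_m$ means exactly that $F>a_m$. So there are at least $m$ sign changes, and Lemma 5.2(c) applies.

*Step 2: enough insertions make any given node $i^p$ good.* Let $\omega_0$ be the product over a finite initial segment of the nodes $j^p$. Compare it, factor by factor, with the product for $\sin(\pi z)/(\pi z)$. Using $u^p-1\ge u^{p-1}(u-1)$ for $u\ge1$, we get at any of its zeros $x=l^p$
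$$|x\omega_0'(x)|\ge(l^l/l!)^{2p-2}\ge4^{(p-1)(l-1)}.\tag{10}$$
For fixed $l$, the left side is also bounded above, uniformly in the length of the segment.

Insert $\nu$ nodes below $1$. By (7) and (10), for $l>i+1$ the ratio of the residue at $l^p$ to that at $(i+1)^p$ has modulus at most
$$C_i\big((i+1)/l\big)^{p(2\nu-2)}4^{-(p-1)l}.$$
For large $\nu$, the term from $(i+1)^p$ therefore dominates each of $\Psi,\dots,\Psi^{(2m-2)}$ at $i^p$. This gives $2m-2\ge m$ sign changes.

*Step 3: a sufficiently small inserted node $\epsilon$ is good.* If $q=1$, then $\Psi(0)=0$ by (6). In either case, $\Psi^{(q)}(0)$ is a fixed nonzero multiple of $\Lambda x^{2m-1-q}$. Integrating along the imaginary axis,
$$|\Lambda x^{2m-1-q}|=\frac1{2\pi}\int y^{m-2-q}\,\frac{T(iy)}{\omega(iy)}\,dy.$$
The power of $y$ is even and nonnegative, and $T(iy)\ge1+y^2/\epsilon^2$. The integral is thus bounded below, uniformly in $\epsilon$ and in large $N$.

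By (7), the residue at $\epsilon$ is $O(\epsilon^{-q})$. At every other node, $e_j=O(\epsilon^{-2})$, and $|\omega'|$ contains the factor $x^2/\epsilon^2-1$. With (10), this bounds $|\Psi^{(q+1)}|$ uniformly in small $\epsilon$ and in $N$. For small $\epsilon$, then, $\Psi^{(q)}$ has no zero in $[0,\epsilon]$, and $\Psi$ has none in $(0,\epsilon]$.

Repeat Step 3 until Step 2 applies to each of the finitely many nodes left by Step 1. □

**PROOF OF THEOREM 2.1.** Decreasing $p$ strengthens the assertion, so we may use Lemma 5.4. For $0<u_1<\dots<u_k<1$, let $X(u)$ consist of the $u_j$ and $m$ copies of $1$. Put $Z(u)=(z_j(X(u)))_{j\le k}$.

Start from $u^0=(\tau_1,\dots,\tau_k)/\tau_{k+m}$. Scaling, (8) and Lemma 5.3(b) give $Z(u^0)\ge u^0$. The iterates $u^{\nu+1}=Z(u^\nu)$ therefore increase to a limit $u$, with $u_j\ge u_j^0\ge c(j/k)^p$. Let $\Lambda$ and $\Psi$ correspond to $X(u)$, with $\Psi$ defined away from the nodes. By passage to the limit, $\Psi(s)\prod_j(s-u_j)$ does not change sign on $(0,1)$.

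We show that the limit is nondegenerate. Suppose that $u_i=u_{i+1}$ for some $i$, or that $u_k=1$. Let $g(s)=s^q\prod(s^2-u_j^2)$, omitting $j=i,i+1$ in the first case and $j=k$ in the second. Then $\Psi g$ does not change sign.

Let $G$ be the $2m$-fold integral of $g$ from $0$. By (6), $\Lambda G=0$. At a node of multiplicity $\nu$, $g$ vanishes to order at least $\nu-m-2\ge\nu-2m$. Hence the terms of $\Lambda G$ involving derivatives of order $2m$ or more vanish, and the others sum to $\int\Psi g/(2m-1)!$.

It follows that $\Psi=0$ on $(0,u_1)$. But there $\Psi(s)=\Lambda(x-s)^{2m-1}$, so this contradicts $\Lambda x^m=-1/2$. Thus $0<u_1<\dots<u_k<1$. The kernels then converge uniformly, and $\Psi(u_j)=0$ for all $j$.

Define
$$K(s)=-m\,\Lambda(x-|s|)_+^{m-1},\qquad|s|<1.\tag{11}$$
By (6), no odd power of $|s|$ occurs on $(-u_1,u_1)$. So $K$ is a spline with knots $\pm u_j$. For even $f$,
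$$\int_{-1}^1Kf=-2m\,\Lambda\int_0^x(x-s)^{m-1}f(s)\,ds.$$
By (6), this equals $f(0)$ for even polynomials of degree less than $m+2k$. For $f=(|s|-u_j)_+^{m-1}$ it is a multiple of $\Psi(u_j)=0$. For odd $f$, both $\int Kf$ and $f(0)$ vanish.

Hence $K$ reproduces every spline at $0$, so that $Pf(0)=\int Kf$. It also reproduces the required polynomials. □

### 5.3. Upper bounds

**LEMMA 5.5.** *For the knots just constructed, every B-spline has $d_i\ge e^{-Ck}$.*

**PROOF.** Write $K=\sum c_iN_i$. By (3), $|c_i|\le C/u_1$. From (11),
$$|K(1)|=m2^{-m}|T(1)|\prod_j\frac{u_j^2}{1-u_j^2}.$$
Here $|T(1)|\ge1$ and $\prod u_j\ge e^{-Ck}$, so $|K(1)|\ge e^{-Ck}$. Since $|K(1)|\le C/u_1$, we also get $1-u_k\ge e^{-Ck}$. Hence $\int_{u_k}^1K^2\ge e^{-Ck}$.

By symmetry, it remains to consider $N_i$ supported in $[u_1,u_k]$. Let $K_+=\sum_{l\ge i}c_lN_l$. Then $\int KK_+=K_+(0)=0$. The supports of $K_+$ and $K-K_+$ overlap only within that of $N_i$. Therefore
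$$\int_{u_k}^1K^2\le\int K_+^2=-\int(K-K_+)K_+\le Cd_i/u_1^2.\qquad\square$$

**PROOF OF THEOREMS 3.2 AND 4.1.** Let $I=[\xi-\delta,\xi+\delta]\subset(0,1)$, and use the knots $\xi\pm\delta u_j$. On each side of $I$, place $m$ more knots in an adjacent open interval that contains no design point. Any two polynomials of degree less than $m$ can be joined across $m$ knots. The least squares problem therefore splits, and on $I$ the estimator is the fit to the data in $I$.

For Theorem 3.2(a), take $k=\lfloor\epsilon\log n\rfloor$, with $\epsilon$ so small that the bound in Lemma 5.5 exceeds $n^{-1/5}$. Then take a constant $\delta\le\varrho/2$ so small that $(\delta/\varrho)^{2k}=O(1/n)$.

Taylor expansion at $\xi$, Theorem 2.1 and the boundedness of $P$ give $|Pf(\xi)-f(\xi)|\le C/n$ on $\mathcal A$. By Lemma 5.1, the bias is at most $C\sqrt V n^{-3/4}$. This is $O(n^{-1/4})$ times the standard deviation. Applying (4) on the central cell gives $V\le C/(\delta u_1)\le Ck^p$, and (a) follows.

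By (5), $\max K_n^2\le Cn^{1/4}V$. The largest squared weight in $\hat f(\xi)$ is thus $O(n^{-3/4})$ times the sum of the squared weights. The Lindeberg–Feller theorem and the bias bound give Theorem 4.1.

For Theorem 3.2(b), fix $k$ with $m+2k\ge r$ and take $\delta=n^{-1/(2r+1)}$. The same estimates give $|Pf(\xi)-f(\xi)|\le C\delta^r$ and $V\le C/\delta$, and the second part of Lemma 5.1 again applies. □

### 5.4. Lower bounds

We may assume that $R_n(\underline t,\mathcal A)\le n^{-1}(\log n)^2$, so that $1\le V\le C(\log n)^2$. Since the risk is at least $\sigma^2V/n$, it suffices to bound $V$ from below.

Translate $\xi$ to $0$, so that $I=[-\xi,1-\xi]$. Put $L=\lfloor\log n/(\log\log n)^2\rfloor$. Note that $(CV)^L=n^{o(1)}$.

**LEMMA 5.6.** *For large $n$ there is a spline $K$ with the following properties.*

(i) *$\int K^2\le CV$.*

(ii) *$K$ is orthogonal to every spline that vanishes on one side of $0$.*

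(iii) *$|\int Ky^l\,dy-1_{\{l=0\}}|\le n^{-1/4}$ for $0\le l\le L$.*

**PROOF.** The kernel of $f\mapsto Pf(0)$ is $\sum_iN_i(0)N_i^*$, where $N_i^*=\sum_j\alpha_{ij}N_j$. Let $K$ be the part of this sum with $d_i\ge1/n$.

By (3), $\|N_i^*\|_1\le C$ and $\|N_i^*\|_2^2\le C/d_i$. Also $N_i(0)^2\le V\|N_i\|_n^2\le CV(d_i+1/n)$. This gives (i), and shows that the omitted terms have $L_1$ norm at most $C\sqrt{V/n}$.

A spline vanishing on one side of $0$ has coefficient zero on every $N_i$ with $N_i(0)>0$. This gives (ii).

Finally, $(y/(1+\varrho))^l\in\mathcal A$, so the bias for $y^l$ is at most $(1+\varrho)^ln^{-1/2}\log n$. Together with Lemma 5.1, this gives (iii). □

**PROOF OF THEOREM 3.3(a).** We show that (ii) forces the Mellin transform of $K$ to be large in a sector, while (iii) forces it to be small there unless $V$ is large. The second half is a Phragmén–Lindelöf argument at a Pólya peak.

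Fix $1<b<2m/(2m-1)$ and put $\theta=\pi/(2b)$. Choose $\theta_1$ with $\pi/2-\pi/(4m)<\theta_1<\theta$. Extend $K$ by zero. For $s=\lambda+iv$, define
$$M_0(s)=\int K|y|^s\,dy,\qquad M_1(s)=\int K\operatorname{sgn}(y)|y|^s\,dy,\qquad U(\lambda)^2=\int K^2|y|^{2\lambda}\,dy.$$
By (i) and (iii), $|\int_{|y|>c/V}K|\ge1/2$ for a small $c$. Hence, for $\lambda\ge0$,
$$c(c/V)^\lambda\le U(\lambda)\le C\sqrt V,\qquad |M_j(s)|\le U(\lambda).\tag{12}$$

*Step 1: an energy identity.* For $y>0$ let
$$\Psi(y)=\frac1{(m-1)!}\int_y^\infty(x-y)^{m-1}K(x)\,dx.$$
By (ii), $\Psi$ vanishes at every positive knot. It vanishes to order $m$ at the right endpoint. For $\lambda>m$, integration by parts therefore gives
$$\int_0^\infty K\,(y^{2\lambda+1}\Psi)^{(m)}\,dy=0.$$

Let $M_+(s)=\int_0^\infty Ky^s\,dy$. Integration by parts and the beta integral give
$$\int_0^\infty(y^{2\lambda+1}\Psi)^{(m)}y^{-1-s}\,dy=\Sigma(s)M_+(\bar s),\qquad\Sigma(s)=\prod_{l=1}^m\frac{s+l}{\bar s-l+1}.$$
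By Parseval's formula, $\int|M_+|^2\Sigma\,dv=0$. Adding the same identity for the negative half-line,
$$\int(|M_0|^2+|M_1|^2)\,\Sigma\,dv=0.$$

Uniformly in $v$, $\Sigma=e^{2im\arg s}+O(1/\lambda)$. For large $\lambda$, then, $\Sigma$ is bounded, and $(-1)^m\operatorname{Re}\Sigma\ge c$ when $|\arg s|\ge\theta_1$. By Plancherel's formula, for all $\lambda$ above a constant,
$$U(\lambda+\tfrac12)^2\le C\int_{|\arg s|\le\theta_1}(|M_0|^2+|M_1|^2)\,dv.\tag{13}$$

*Step 2: a comparison function.* Let
$$\kappa(\phi)=(\pi/2-b\phi)\tan\phi-b\log\cos\phi.$$
Since $\kappa'=(\pi/2-b\phi)/\cos^2\phi$, this function increases strictly from $0$ on $[0,\theta]$. Put $h=e^{\kappa(\theta)}L^{-b}$ and $B(\lambda)=(h\lambda^b)^\lambda$. Then
$$|h^se^{bs\log s}|\,e^{\pi|v|/2}=B(\lambda)\,e^{\lambda\kappa(|\arg s|)}.\tag{14}$$

Let $A=\sup_{\lambda\ge0}U(\lambda)/B(\lambda)$. Choosing $\lambda$ with $h\lambda^b=c/(eV)$ in (12) gives
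$$\log A\ge cLV^{-1/b}-C.$$
We claim that $\log A\le C\log^2L$. This implies $V\ge c(L/\log^2L)^b$, which proves (a) because $b<2m/(2m-1)$ is arbitrary.

We have $B(\lambda)\ge ch^\lambda$ for all $\lambda$, and $B(\lambda)\ge e^{\kappa(\theta)\lambda}$ for $\lambda\ge L$. Fix a large constant $C_1$. By (12), the claim holds unless $A\ge\sqrt V$ and the supremum is attained at some $\lambda_0\in[C_1\log L,L]$. We now exclude this case.

*Step 3: the maximum principle.* By (iii) and a Legendre expansion on $[-1,1]$, we can subtract from $K$ a polynomial of $L_2$ norm at most $C^Ln^{-1/4}$ so that the moments of orders $1,\dots,L$ vanish. Denote the new transforms by $\tilde M_j$. By (12), $|M_j-\tilde M_j|\le n^{-1/8}U(L+1)$ for $\lambda\ge0$.

The functions
$$\frac{s\tilde M_0(s)}{\sin(\pi s/2)}\cdot\frac{e^{\kappa(\theta)s}}{h^se^{bs\log s}},\qquad\frac{\tilde M_1(s)}{\cos(\pi s/2)}\cdot\frac{e^{\kappa(\theta)s}}{h^se^{bs\log s}}$$
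are analytic inside the triangle $|\arg s|\le\theta$, $\lambda\le L+\frac12$, and continuous on its closure. By (12) and (14), they are bounded by $CLA$ on the two rays and by $CL\sqrt V\le CLA$ on the vertical side. The same bound therefore holds inside.

Take $\lambda=\lambda_0-\frac12$ and $|\arg s|\le\theta_1$. Since $B(\lambda)\le h^{-1/2}B(\lambda_0)\le LB(\lambda_0)$, (14) gives
$$|\tilde M_j(s)|\le CLA\,B(\lambda)e^{-c\lambda}\le CL^2e^{-c\lambda}U(\lambda_0).$$
Substitution in (13) yields $1\le CL(L^4e^{-2c\lambda}+n^{-1/4})$. This is false when $C_1$ and $n$ are large. □

**PROOF OF THEOREM 3.3(b).** Let $m=2$, $a=a_2$ and $\gamma=e^{-a}=2-\sqrt3$. Reindex the knots so that $t_0\le0<t_1$, and count each endpoint twice. Let $\tilde N_i$ be the hat function with apex $t_i$ and integral $1$, so that $\int g''\tilde N_i=2[t_{i-1},t_i,t_{i+1}]g$.

*Step 1: decay for arbitrary knots.* This is a form of the energy argument for null splines in de Boor (1976). Let $0\le u<v$ be adjacent interior knots, and put $W(u)=\int_{y>u}K^2$ and $\Pi(u)=\int_{y>u}K$.

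Apply (ii) to $(K-K(u))1_{\{y>u\}}$, and to the ramp that rises from $0$ to $1$ on $[u,v]$. This gives $W(u)=K(u)\Pi(u)$, likewise at $v$, and
$$\Pi(u)=\tfrac{v-u}6\,(2K(u)+K(v)),\qquad \Pi(v)=-\tfrac{v-u}6\,(K(u)+2K(v)).$$
Since $\gamma^2+1=4\gamma$,
$$\gamma^2W(u)-W(v)=\tfrac{v-u}3\,(\gamma K(u)+K(v))^2\ge0.$$
The negative side is the same. Consequently
$$K=\sum_i b_i\tilde N_i,\qquad|b_i|\le C\sqrt V e^{-a|i|}.\tag{15}$$

*Step 2: a bound at a complex point.* Put
$$w_i=\frac{e^{a|i|}}{1+i^2},\qquad\|f\|_*=\max_i w_i^{-1}\Big|\int f\tilde N_i\Big|.$$
Let $D=L-2$ and $r=c/V$, with $c$ small. We claim that every monic polynomial $f$ of degree at most $D$, with all its zeros in $I$, satisfies
$$|f(ir)|\le CV^6\|f\|_*.\tag{16}$$

Let $g''=f$ with $g(t_0)=g(t_1)=0$. Sum outward from these two knots. The divided differences of $g$ of orders $0$, $1$ and $2$ at consecutive knots near $t_i$ are then at most $Cw_i\|f\|_*$ in modulus.

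For $|z-ir|\le r/2$, put $\psi(y)=y^3/(z-y)$. Leibniz's rule for divided differences and (15) give
$$\Big|\int K(g\psi)''\Big|\le C\sqrt V r^{-3}\|f\|_*.$$
The second derivative of $(g(z)-g(y))\psi(y)$ is a polynomial of degree at most $L$. It vanishes at $0$, and its coefficients are at most $C^L$. By (iii), its integral against $K$ is at most $C^Ln^{-1/4}$ in modulus.

Also $\psi''=2z^3/(z-y)^3-2$, so (i) and (iii) give $|\int K\psi''|\ge1$ when $c$ is small. Combining these three estimates,
$$|g(z)|\le CV^{7/2}\|f\|_*+C^Ln^{-1/4}.$$
Cauchy's estimate gives (16), since the last term is absorbed by $|f(ir)|\ge r^D=n^{-o(1)}$.

*Step 3: an extremal polynomial.* There are more than $D$ hat functions. Otherwise the second derivative of $\prod_i(y-t_i)$, made monic, would have $\|f\|_*=0$ and violate (16).

B-splines are totally positive [Karlin (1968)], which has two consequences. If the numbers $\int f\tilde N_i$ alternate strictly along $l+1$ indices, then $f$ has at least $l$ sign changes on the hull of the corresponding supports. Also, the determinants $\det[\int y^l\tilde N_{i_j}]_{0\le l,j<D}$ are positive for increasing indices $i_j$.

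Chebyshev's alternation theorem therefore applies. The monic $f$ of degree $D$ that minimizes $E=\|f\|_*$ has indices $i_0<\dots<i_D$ at which $\int f\tilde N_{i_l}=\pm Ew_{i_l}$, with alternating signs. It has simple zeros $\zeta_1<\dots<\zeta_D$ in $I$, and $0<E\le C$.

Let $H_j\le1$ be the maximum of $|f|$ on $(\zeta_j,\zeta_{j+1})$. There are at least $l-2$ zeros to the left of the support of $\tilde N_{i_l}$, and at least $D-l-2$ to its right. So $(\zeta_j,\zeta_{j+1})$ meets this support only if $|j-l|\le2$.

Suppose that $H_j<Ew_{i_l}$ for all such $l$. Replacing $f$ by $0$ on $(\zeta_j,\zeta_{j+1})$ would then preserve all the alternating signs, but leave only $D-2$ sign changes. This is impossible. Choosing $j_0$ to minimize $|i_{j_0}|$, we have $|i_l|\ge|l-j_0|-1$, and hence
$$H_j\ge cED^{-2}e^{a|j-j_0|},\qquad1\le j<D.\tag{17}$$

*Step 4: growth in the half-plane.* We use the classical comb map [see Eremenko and Yuditskii (2012)]. The function $\log f=\sum\log(z-\zeta_j)$ maps the upper half-plane conformally onto the strip $0<\operatorname{Im}w<\pi D$, slit along the half-lines $(-\infty,\log H_j]+i\pi(D-j)$.

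Put $\vartheta(z)=D-\pi^{-1}\operatorname{Im}\log f(z)$, and suppose that $j-1\le\vartheta(z)\le j$. Let $H=\min(H_{j-1},H_j)$, omitting an undefined term.

If $|f(z)|<H$, reflection gives a branch of $f^{-1}$ on the disc of radius $H$ that maps $0$ to $\zeta_j$ and $f(z)$ to $z$. Because $H\le1$, its values lie within distance $2$ of $\zeta_j$. Schwarz's lemma gives $\operatorname{Im}z\le2|f(z)|/H$. In all cases, therefore,
$$|f(z)|\ge H\min(1,\tfrac12\operatorname{Im}z).$$

By (17), for a large constant $C_2$ the function
$$w(z)=\log(f(z)/E)-i\pi(D-j_0)+C_2\log L$$
satisfies
$$\operatorname{Re}w>a|\vartheta-j_0|=(a/\pi)|\operatorname{Im}w|\qquad\text{on }\operatorname{Im}z>r/2.$$
Thus $|\arg w|<\arctan(\pi/a)=\pi/(2\beta_2)$, and $w^{\beta_2}$ has positive real part on this half-plane. The Schwarz–Pick lemma gives
$$|w(3i)|^{\beta_2}\le(6/r)\,|w(ir)|^{\beta_2}.$$

Since $|f(3i)|\ge3^D$, we have $|w(3i)|\ge cL$. By (16), $|w(ir)|\le C\operatorname{Re}w(ir)\le C\log L$. Hence $V\ge c(L/\log L)^{\beta_2}$, which proves (b). □
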